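# Efficient Collaborative Analysis of Many A/B Tests without an Outcome Model, When Each User Joins a Few

Claude

*Autonomous unpublished manuscript*

## Abstract

A/B tests that share users can be analyzed more accurately together than separately. We study $K$ non-interfering tests on $n$ users, where each user joins a fixed number $d$ of tests chosen uniformly at random. Outcomes may be missing completely at random with known probabilities, provided the probability of a complete record is bounded below. A user's outcomes may depend on each other in any way, provided the joint density of any $d$ jointly observable outcomes is bounded above and below.

For outcomes with a bounded number of values, we construct an exactly unbiased, polynomial-time estimator. For every treatment effect and every linear combination of effects, its variance is within a factor $1+O\{(K/n)^{1/d}\}$ of the smallest variance of any unbiased estimator, including estimators tuned to the true population. Full efficiency therefore requires only that the number of users per test diverge, even if most pairs of tests share no user. Efficiency also holds for bounded continuous outcomes with equicontinuous densities. We prove that the rate is optimal for $d=2$ and $d=3$ when $K$ is large enough, and that some restriction on $d$ is necessary.

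## 1 Introduction

### 1.1 Background and Motivation

A user who takes part in several online experiments brings the same personal characteristics to each. Zhang, Kang and Deng (2024) turned this observation into a *collaborative analysis* of two A/B tests. Under a model with one additive user effect, their estimator is asymptotically the best linear unbiased estimator. Their simulations suggest that it remains useful for binary and count responses and under misspecification. They name multiple experiments and mixed responses as the next problems.

Behind these problems lies a general question: how much accuracy do shared users offer, and can an analyst obtain all of it without an outcome model?

With many experiments, there is reason to expect a negative answer. If each user joins $d$ of $K$ tests, there are $2^d\binom Kd$ assignment patterns. The efficient estimator depends on the joint outcome distribution under every pattern. When $n\ll K^d$, most patterns never occur in the data. When $n\ll K^2$, most pairs of tests have no common user. The tests have no natural ordering, so there is no smoothness across patterns to exploit.

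We show that, for fixed $d$, uniform enrollment and densities bounded above and below, the answer is nevertheless positive as soon as $n/K\to\infty$. This condition is already needed to estimate one treatment effect consistently.

### 1.2 Related Literature

Fisher et al. (2024) study the design of several experiments with shared subjects under a linear mixed model. Hosseini (2026) analyzes interactions between overlapping tests by post-stratification. Covariate adjustment for one experiment is treated by Deng et al. (2013) and Jin and Ba (2023). We use the standard device of sample splitting (Schick, 1986), which Aronow and Middleton (2013) use to keep adjusted estimators exactly unbiased.

Our data have non-monotone missingness. The efficient influence function for such data, and its robustness to a wrong working model, go back to Robins, Rotnitzky and Zhao (1994). Robins and Ritov (1997) explain why efficiency bounds can be out of reach when the nuisance parameter is high-dimensional.

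The closest results on attaining the bound are those of Berrett (2024) and Xu et al. (2025). The former constructs efficient estimators for a fixed collection of patterns, each well sampled. The latter give a closed-form approximation that is efficient under structural conditions. Both assume a non-negligible share of units with all variables observed. Here no such unit exists, and the patterns may far outnumber the users.

Cao, Liang and Valiant (2023) and H. R. Zhang et al. (2026) estimate low-rank second-moment matrices from a few entries per row. Li et al. (2015) learn mixtures supported on a low-dimensional subspace by first finding that subspace from pairs of observations. We borrow the idea of using pairs to reduce dimension, but assume no low rank, and we need an error bound for each individual arm. Our use of Grothendieck's inequality for sparse data follows Guédon and Vershynin (2016). The combination of smoothers in Step 3 below is of the type introduced by Smolyak (1963).

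### 1.3 Our Contribution and Paper Outline

Theorem 1 gives a finite-sample comparison with the best unbiased estimator. The comparison is multiplicative and holds in the positive semidefinite order, so it applies to every test and every contrast. The theorem also gives confidence intervals. To our knowledge, no earlier result attains the nonparametric bound when most patterns are unobserved and no outcome model is imposed.

Theorem 2 gives three limits. The rate cannot be improved for $d=2$ or $3$. If $d$ may grow, exponentially many users can be necessary. Finally, the result depends on the existence of a joint distribution of each user's potential outcomes. If the pattern distributions are only assumed to agree on overlaps, the required sample size rises from order $K$ to at least order $K^d$.

Section 2 presents the estimator and its properties. Section 3 presents the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

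## 2 Collaborative Analysis of Many Partially Observed A/B Tests

An *arm* is a pair $a=(k,x)$ with $k\le K$ and $x\in\{-1,1\}$. Each user has potential outcomes $Y=(Y_a)$, one for each arm. Thus the outcome in a test does not depend on the assignments in other tests. Users are drawn independently from an unknown distribution $P$, which we call the *population*. The treatment effects are
$$\beta_k=\tfrac12E(Y_{k,1}-Y_{k,-1}),\qquad k=1,\dots,K.$$

Fix an integer $q\ge2$. The outcome space of each test is either a known set of between $2$ and $q$ real numbers, or the interval $[0,1]$. Its *cells* are the individual points in the first case and $q$ equal subintervals in the second. Different tests may be of different types.

Let $\eta$ be the product, over all arms, of the uniform distributions on the outcome spaces. For a function $f$ and a set $S$ of arms, $f_S$ denotes $f$ with all coordinates outside $S$ integrated out against $\eta$.

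Let $2\le d\le K$. A *pattern* is a set of $d$ arms from distinct tests. A set of arms is *admissible* if it lies in some pattern.

**Assumption 1.** Each user independently receives a uniformly random pattern $X$. The outcomes in a subset $S\subseteq X$ are recorded with known probability $w(S\mid X)$, where $w(X\mid X)\ge\omega>0$. The pair $(X,S)$ is independent of $Y$. We observe $O=(X,S,Y_S)$.

**Assumption 2.** For every pattern $X$, the vector $Y_X$ has a density $p_X$ with respect to $\eta$ satisfying $\kappa\le p_X\le1/\kappa$, for a known $\kappa>0$.

*Remark 1.* The case $K=d=2$ is the independently randomized counterpart of the fully and partially paired designs of Zhang, Kang and Deng (2024). Through $w$, arms may have different sizes and users may contribute to fewer than $d$ tests. For finite outcomes, Assumption 2 only asks that each combination of $d$ outcomes have probability bounded away from zero.

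An estimator is *unbiased* if it is unbiased for every population with bounded pattern densities. For finite outcomes, this means every population. Throughout, $C$ denotes a constant depending only on $(d,\kappa,\omega)$, whose value may change from line to line.

### 2.1 Analysis of Many A/B Tests

Fix a contrast $v\in\mathbb R^K$ and put
$$c(y)=\tfrac12\sum_kv_k(y_{k,1}-y_{k,-1}),$$
so that $Ec(Y)=v^\top\beta$.

**Analysis with Working Densities.** Each $\lambda\in L^2(\eta)$ has an orthogonal Hoeffding decomposition $\lambda=\sum_T\lambda^{[T]}$. The component $\lambda^{[T]}$ depends only on $y_T$ and integrates to zero in each of those coordinates. In particular, $\lambda_S=\sum_{T\subseteq S}\lambda^{[T]}$. Let $\mathcal M$ be the space of functions whose components vanish unless $T$ is admissible.

A *working family* $Q$ assigns to each pattern a function $Q_X(y_X)\in[\kappa,1/\kappa]$. These functions need not integrate to one or agree on overlaps. Write $Q_{X,S}=(Q_X)_S$ and
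$$B^Q_X(\lambda,\lambda')=\sum_{S\subseteq X}w(S\mid X)\int\frac{\lambda_S\lambda'_S}{Q_{X,S}}\,d\eta.$$
With $\|\cdot\|$ the $L^2(\eta)$ norm,
$$\omega\kappa\|\lambda_X\|^2\le B_X^Q(\lambda,\lambda)\le\kappa^{-1}\|\lambda_X\|^2.\tag{1}$$
By the Riesz representation theorem, there is a unique $\lambda^Q\in\mathcal M$ such that
$$E\,B_X^Q(\lambda^Q,\lambda)=\int c\lambda\,d\eta\qquad\text{for all }\lambda\in\mathcal M.\tag{2}$$
Define
$$\phi^Q(O)=\lambda^Q_S(Y_S)/Q_{X,S}(Y_S).$$
This is linear in $v$, so $\phi^Q=v^\top\Phi^Q$ for a $K$-vector $\Phi^Q$.

**Oracle Analysis.** An oracle that knows $P$ uses $Q=p$. Let $V=\mathrm{Cov}\{\Phi^p(O)\}$. The next proposition is a finite-sample form of the classical efficiency bound.

**Proposition 1.** Under Assumption 1:

(i) For every working family $Q$, the average $n^{-1}\sum_i\Phi^Q(O_i)$ is unbiased for $\beta$.

(ii) At a population satisfying Assumption 2, the minimum variance over all unbiased estimators of $v^\top\beta$ is $v^\top Vv/n$.

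*Remark 2.* This benchmark can be far below the linear one. Take $K=d=2$ with no missing outcomes. Let $Y_{2,\pm1}=U$ be uniform on $\{-1,0,1\}$, and let $Y_{1,\pm1}$ be the bit $U^2$, flipped independently with probability $t<1/2$. The two tests have uncorrelated outcomes, so generalized least squares reduces to separate analysis, with variance at least $2/(9n)$ for $\beta_1$. However, $x_1(Y_1-Y_2^2)$ is unbiased for $\beta_1$, where $x_1$ is the assignment in test 1. Hence $V_{11}\le t$.

**Proposed Collaborative Analysis.** Let $I$ be the set of pairs $j=(a,l)$, where $a$ is an arm and $l\le q$. Let $N=|I|=2qK$, and let $\nu$ be the uniform distribution on $I$. Let $u_j$ be the indicator that $Y_a$ lies in its $l$-th cell, with $u_j=0$ if there is no such cell. Define
$$M_t(j_1,\dots,j_t)=E(u_{j_1}\cdots u_{j_t}),\qquad t\in\{2,d\}.$$

A user with $S_i=X_i$ reveals a set $J_i$ of $d$ arm-cell pairs. From $n'$ users we form the inverse probability weighted table
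$$\widetilde M_t(j_1,\dots,j_t)=\frac{2^t(K)_t}{(d)_t\,n'}\sum_{i:S_i=X_i}\frac{1\{j_1,\dots,j_t\text{ are distinct elements of }J_i\}}{w(X_i\mid X_i)},$$
where $(K)_t$ is the falling factorial. This table may be almost entirely empty, so we smooth it.

We regard a function $A$ on $I^2$ as the operator $(Af)(j)=\int A(j,j')f(j')\,d\nu(j')$. The identity $\mathrm{Id}$ then has kernel $N1\{j=j'\}$. Put $\theta=(N/n)^{1/d}$, and for symmetric $A$ define
$$\|A\|_*=\max\Big\{\Big|\int AZ\,d\nu^2\Big|:\ Z\succeq0,\ \ \max_jZ(j,j)\le\theta^{-1},\ \int Z(j,j)\,d\nu(j)\le1\Big\},$$
where the product $AZ$ is entrywise. The procedure is as follows.

**Step 1.** Split the users into two folds, and each fold into two halves, as evenly as possible. Carry out Steps 2–4 in each fold.

**Step 2.** If $K<1/\theta$, set $W=\mathrm{Id}$. Otherwise, compute $\widetilde M_2$ from the first half. Let $\widehat G$ minimize $\|\widetilde M_2-\widehat G\|_*$, to within $\theta$, over positive semidefinite kernels with diagonal at most one. Set $W=\widehat G(\widehat G+\theta\,\mathrm{Id})^{-1}$.

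**Step 3.** Compute $\widetilde M_d$ from the second half, and set $\widehat M=\mathcal L\widetilde M_d$, where
$$\mathcal L=\sum_{s=1}^dW^{\otimes(s-1)}\otimes\mathrm{Id}\otimes W^{\otimes(d-s)}-(d-1)W^{\otimes d}.$$

**Step 4.** For each pattern $X$ and each product of cells, divide the corresponding entry of the symmetric table $\widehat M$ by the $\eta$-measure of that product. Clip the result to $[\kappa,1/\kappa]$. This defines a cellwise constant working family $\widehat Q$.

**Step 5.** For each user, let $\widehat\Phi_i=\Phi^{\widehat Q}(O_i)$, with $\widehat Q$ taken from the other fold. Report
$$\widehat\beta=\frac1n\sum_i\widehat\Phi_i,\qquad \widehat V=\frac1n\sum_i(\widehat\Phi_i-\widehat\beta)(\widehat\Phi_i-\widehat\beta)^\top.$$

### 2.2 Properties of the Collaborative Estimator

Let $\bar p_X$ be the cellwise average of $p_X$, and put
$$\delta=\max_X\|p_X-\bar p_X\|_\infty,\qquad \varepsilon=\delta^2+q^{3d}(qK/n)^{1/d}.$$
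For finite outcomes, $\delta=0$.

**Theorem 1.** Under Assumptions 1 and 2, with $n\ge2qK$:

(i) The estimator $\widehat\beta$ is exactly unbiased. For fixed $d$, it is computable in time polynomial in $n$, $K$ and $q$.

(ii) With $C$ depending only on $(d,\kappa,\omega)$,
$$\frac Vn\ \preceq\ \mathrm{Cov}(\widehat\beta)\ \preceq\ (1+C\varepsilon)\,\frac Vn.$$

(iii) Along any sequence of problems with $(d,\kappa,\omega)$ fixed and $\varepsilon\to0$, and for any nonzero contrasts $v$,
$$\frac{\sqrt n\,v^\top(\widehat\beta-\beta)}{(v^\top\widehat Vv)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{v^\top\widehat Vv}{v^\top Vv}\xrightarrow{p}1.$$

For binary responses, and for counts with a fixed bound, the relative excess variance is thus $O\{(K/n)^{1/d}\}$. For continuous or mixed responses whose pattern densities have a common modulus of continuity, take $q$ of order $\log(n/K)$. Then $\varepsilon\to0$ whenever $n/K\to\infty$. Neither statement involves a factor $\log K$.

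The proof has two main parts. Lemma 1 shows that the solution of (2) cannot concentrate on rare combinations of arms. It is therefore enough to estimate $p_X$ well on average over the patterns containing each given arm. Lemma 4 shows that Steps 2–4 achieve this, although most of those patterns are never observed.

## 3 Limits of Collaborative Analysis

A *coherent family* is a collection of pattern densities $(p_X)$ whose marginals agree on overlaps. Every population gives a coherent family. The converse fails, as is familiar from Bell inequalities (Fine, 1982). The distribution of the data, the effects $\beta$ and the bound $V$ depend only on the coherent family.

Let $m=nd/K$ be the expected number of users per test.

**Theorem 2.** Suppose Assumption 1 holds, outcomes take values in $\{-1,1\}$, and none is missing. Let $\widehat\tau$ be any unbiased estimator of $\beta_1$.

(i) There are absolute constants $c_0,m_0>0$ with the following property. If $d\in\{2,3\}$, $m\ge m_0$ and $K\ge3m^{1/d}$, then some population satisfying Assumption 2 with $\kappa=1/40$ has
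$$\mathrm{Var}(\widehat\tau)\ge(1+c_0m^{-1/d})\,V_{11}/n.$$

(ii) If $K=d$ and $n\le2^{d-2}$, then some population satisfying Assumption 2 with $\kappa=1/2$ has
$$\mathrm{Var}(\widehat\tau)\ge(1+2^{-8})\,V_{11}/n.$$

(iii) Suppose $\widehat\tau$ is unbiased for all coherent families. If $m\ge1$ and $n\le2^{d-2}\binom Kd$, then the inequality in (ii) holds at some coherent family with $1/2\le p_X\le2$.

Part (i) matches Theorem 1. The worst-case price of not knowing the population is of exact order $m^{-1/2}$ when users join pairs of tests, and $m^{-1/3}$ when they join triples. Part (ii) is an instance of the curse of dimensionality of Robins and Ritov (1997), and shows that $d$ must be restricted. Part (iii) shows that the existence of joint potential outcomes, which plays no role in the formula for $V$, determines the sample size needed to attain it.

## 4 Conclusion and Discussion

Under Assumptions 1 and 2, with a fixed number of tests per user and finite outcomes or equicontinuous densities, the whole benefit of shared users is asymptotically available once each test has many users. No random-effect model, low-rank condition or direct overlap between a given pair of tests is needed.

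The result has limitations. Assumption 2 covers binary outcomes obtained by thresholding a Gaussian user-effect model with bounded parameters and noise variances bounded below. It does not cover the unbounded Gaussian outcomes themselves. Interference between tests and enrollment that depends on the user are excluded. The constants are not optimized, the degree of the polynomial running time grows with $d$, and we have not studied numerical performance. We do not know the optimal rate for $d\ge4$.

## A Appendix

### A.1 Proof of Proposition 1

Equation (2) says that
$$E\int\phi^Q\lambda_S\,d\eta=\int c\lambda\,d\eta\qquad(\lambda\in\mathcal M),\tag{3}$$
where the expectation is over $(X,S)$. Given any coherent family $p'$ of bounded densities, take $\lambda=\sum_T(p'_T)^{[T]}$, summed over admissible $T$. Then $\lambda_S=p'_S$, and (3) proves (i).

For (ii), let $\widehat\tau$ be unbiased for $v^\top\beta$, with finite variance at $P$. Let $R$ be a population with a bounded density $\lambda$ with respect to $\eta$. Unbiasedness at $(1-t)P+tR$ gives, for $0\le t\le1$,
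$$E\Big[\widehat\tau\prod_i\{1+t(\lambda_{S_i}/p_{S_i}-1)\}\Big]=(1-t)v^\top\beta+t\int c\lambda\,d\eta,$$
where each ratio is evaluated at the outcomes of user $i$. Comparing coefficients of $t$,
$$\mathrm{Cov}\Big(\widehat\tau,\sum_i\lambda_{S_i}/p_{S_i}\Big)=\int(c-v^\top\beta)\lambda\,d\eta.\tag{4}$$
By linearity and continuity, (4) holds for every $\lambda\in L^2(\eta)$.

Take $\lambda=\lambda^p$. We have $\int c\lambda^p\,d\eta=E(\phi^p)^2$ and $\int\lambda^p\,d\eta=E\phi^p=v^\top\beta$. The right side of (4) is therefore $\mathrm{Var}(\phi^p)$. The Cauchy–Schwarz inequality gives $\mathrm{Var}(\widehat\tau)\ge\mathrm{Var}(\phi^p)/n$, and part (i) shows that equality is attained. ∎

The same proof applies with coherent families in place of populations.

### A.2 Stability of the Oracle Analysis

Let $\pi=d/(2K)$, the probability that $X$ contains a given arm. The only nonzero Hoeffding components of $c$ are the single-arm components $c^{[a]}$. Put
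$$b_a=\|c^{[a]}\|/\pi,\qquad\sigma^2=\pi\sum_ab_a^2=\|c\|^2/\pi.$$
Take $\lambda=c/\pi$ and $Q=p$ in (3). The variable $\lambda_S/p_S$ has mean zero, and by (1) its second moment is at most $\sigma^2/\kappa$. Its covariance with $\phi^p$ is $\sigma^2$. Hence
$$v^\top Vv\ge\kappa\sigma^2.\tag{5}$$

**Lemma 1.** For every working family $Q$ and every pattern $X$,
$$\|\lambda^Q_X\|\le C\Big(\sigma+\sum_{a\in X}b_a\Big).$$

*Proof.* Write $\lambda=\lambda^Q$. For admissible $T$, let $\lambda'=\sum_{U\supseteq T}\lambda^{[U]}$ and
$$\mathcal E(T)^2=E\big[\|\lambda'_X\|^2\mid X\supseteq T\big]=\sum_{U\supseteq T}\Pr(X\supseteq U\mid X\supseteq T)\|\lambda^{[U]}\|^2.$$
Set $b_\emptyset=\sigma$, $b_{\{a\}}=b_a$, and $b_T=0$ for $|T|\ge2$. In each of these three cases, Cauchy–Schwarz gives
$$\int c\lambda'\,d\eta\le\Pr(X\supseteq T)\,b_T\,\mathcal E(T).$$
Since $\lambda'_X=0$ unless $X\supseteq T$, testing (2) against $\lambda'$ yields
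$$E[B^Q_X(\lambda,\lambda')\mid X\supseteq T]\le b_T\mathcal E(T).$$
Write $\lambda=\lambda'+(\lambda-\lambda')$, and apply (1) and Cauchy–Schwarz. This gives
$$\omega\kappa\,\mathcal E(T)\le b_T+\kappa^{-1}E\big[\|(\lambda-\lambda')_X\|^2\mid X\supseteq T\big]^{1/2}.\tag{6}$$

Each component of $\lambda-\lambda'$ is indexed by an admissible $U$ with $T':=U\cap T\subsetneq T$. The probability $\Pr(X\supseteq U\mid X\supseteq T)$ is either zero or
$$\prod_{l=0}^{|U\setminus T|-1}\frac{d-|T|-l}{2(K-|T|-l)}.$$
Because $d\le K$, no factor decreases when $|T|$ is replaced by $|T'|$. So this probability is at most $\Pr(X\supseteq U\mid X\supseteq T')$. The conditional expectation in (6) is therefore at most $\sum_{T'\subsetneq T}\mathcal E(T')^2$.

Induction on $|T|\le d$ now gives $\mathcal E(T)\le C(\sigma+\sum_{a\in T}b_a)$. Finally, $\|\lambda^{[T]}\|\le\mathcal E(T)$, and we sum over $T\subseteq X$. ∎

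**Lemma 2.** Let $Q$ be a possibly random working family, independent of the observation $O$, and let $\psi=\phi^Q(O)-\phi^p(O)$. Then $E[\psi\mid Q]=E[\psi\phi^p\mid Q]=0$, and
$$E\psi^2\le C\,v^\top Vv\,\max_aE\big[\|Q_X-p_X\|_\infty^2\mid a\in X\big].$$

*Proof.* Condition on $Q$. Proposition 1(i) gives $E\psi=0$. By (3), $E\int\psi\lambda_S\,d\eta=0$ for all $\lambda\in\mathcal M$. The choice $\lambda=\lambda^p$ gives $E[\psi\phi^p]=0$. Using also $\lambda=\lambda^Q$,
$$E\psi^2=E\int\psi\,\phi^Qp_S\,d\eta=E\int\psi\,\phi^Q(p_S-Q_{X,S})\,d\eta.$$
Put $D_X=\|Q_X-p_X\|_\infty$. By Cauchy–Schwarz and Lemma 1,
$$E\psi^2\le\kappa^{-3}E\big[D_X^2\|\lambda_X^Q\|^2\big]\le C\Big(\sigma^2ED_X^2+\sum_a\pi b_a^2E[D_X^2\mid a\in X]\Big).$$
Now average over $Q$. The quantity $ED_X^2$ is the average over arms of $E[D_X^2\mid a\in X]$. The claim follows from (5). ∎

### A.3 Estimation of the Pattern Densities

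Call a tuple in $I^t$ *proper* if its arms come from distinct tests. Let $M_t^\circ$ equal $M_t$ on proper tuples and zero elsewhere, so that $E\widetilde M_t=M_t^\circ$. Each half-fold has $n'\ge n/8$ users. In this subsection, norms and inner products refer to $\nu$.

For a function $F$ on $I^t$, the integral $\int F\widetilde M_t\,d\nu^t$ is an average of $n'$ independent terms
$$\frac{1\{S_i=X_i\}}{w(X_i\mid X_i)}\,\frac{\bar F_i}{\gamma_t},\qquad\gamma_t=\frac{(qK)^t}{(K)_t}\ge q^t,$$
where $\bar F_i$ is the mean of $F$ over ordered $t$-tuples of distinct elements of $J_i$. Each term is bounded by $\|F\|_\infty/\omega$. By Jensen's inequality and $M_t\le1$, its second moment is at most
$$\omega^{-1}q^{-t}\int F^2\,d\nu^t.\tag{7}$$

Write $G=M_2$. This kernel is positive semidefinite, because the $u_j$ have a joint distribution.

**Lemma 3.** If $K\ge1/\theta$, there is a random $\Lambda\ge1$, determined by the first half-fold, such that $E\Lambda^2\le C$ and
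$$G\preceq\Lambda(\widehat G+\theta\,\mathrm{Id}).$$

*Proof.* Let $\mathcal B=\{f:\|f\|_2\le1,\ \|f\|_\infty\le\theta^{-1/2}\}$. This symmetric convex body has a $1/4$-net of size at most $9^N$ in its own norm. The supremum of a bilinear form over $\mathcal B^2$ is at most twice its maximum absolute value over pairs from the net.

Apply Bernstein's inequality with (7) to each pair. With probability at least $1-2e^{-z}$,
$$\sup_{f,g\in\mathcal B}|\langle f,(\widetilde M_2-M_2^\circ)g\rangle|\le C\Big(\sqrt{\frac{N+z}n}+\frac{N+z}{\theta n}\Big)\le C\theta(1+z),$$
where we used $N/n=\theta^d\le\theta^2$. The symmetric kernel $G-M_2^\circ$ is nonnegative with row integrals at most $1/K$. Its operator norm is thus at most $1/K\le\theta$. Therefore
$$H:=\sup_{f,g\in\mathcal B}|\langle f,(\widetilde M_2-G)g\rangle|\quad\text{satisfies}\quad EH^2\le C\theta^2.$$

Grothendieck's inequality states that, for a real matrix $A$ and unit vectors $z_j$,
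$$\Big|\sum_{j,j'} A_{jj'}z_j^\top z_{j'}\Big|\le2\max_{s,s'\in\{-1,1\}^N}\sum_{j,j'} A_{jj'}s_js'_{j'}.$$
Any $Z$ in the definition of $\|\cdot\|_*$ has the form $Z(j,j')=f(j)f(j')z_j^\top z_{j'}$ with $f\in\mathcal B$, and $\mathcal B$ is invariant under sign changes. Hence $\|\widetilde M_2-G\|_*\le2H$. Since $G$ is feasible in Step 2,
$$\Delta:=\|\widehat G-G\|_*\le4H+\theta.$$

Now let $\|f\|_2=1$. Write $f=f_0+f_1$ with $f_0=f1\{|f|\le\theta^{-1/2}\}$. Then $f_0\in\mathcal B$, so $|\langle f_0,(G-\widehat G)f_0\rangle|\le\Delta$. Also $\|f_1\|_1\le\sqrt\theta$. Both kernels have entries bounded by one, so both quadratic forms are at most $\theta$ at $f_1$. The triangle inequality for the two associated seminorms gives
$$\langle f,Gf\rangle^{1/2}\le\langle f,\widehat Gf\rangle^{1/2}+\sqrt\Delta+2\sqrt\theta.$$
We may take $\Lambda=12+3\Delta/\theta$. ∎

**Lemma 4.** For every arm $a$,
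$$E\big[\|\widehat Q_X-p_X\|_\infty^2\mid a\in X\big]\le C\varepsilon,$$
where $X$ is independent of the data used to compute $\widehat Q$.

*Proof.* We first show that, for every fixed $j_1\in I$,
$$E\int(\widehat M-M_d)^2(j_1,\dots,j_d)\,1\{\text{proper}\}\,d\nu(j_2)\cdots d\nu(j_d)\le C\theta.\tag{8}$$

If $K<1/\theta$, then $\widehat M=\widetilde M_d$, which is unbiased on proper tuples. By (7), each entry has variance at most
$$(2K)^d/(\omega n')\le CK\theta^{1-d}/n\le C\theta.$$

Suppose now that $K\ge1/\theta$, and condition on the first half-fold. Decompose
$$\widehat M-M_d=\mathcal L(\widetilde M_d-M_d^\circ)+(\mathcal LM_d-M_d)-\mathcal L(M_d-M_d^\circ).\tag{9}$$
For a fresh user, put $\widehat u=Wu$ and $e=u-\widehat u$. We use four properties of $W$.

(a) For every $j$, $\int W(j,j')^2d\nu(j')\le1/\theta$. Indeed, $W^2\preceq\widehat G/(4\theta)$, and the diagonal of $\widehat G$ is at most one.

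(b) For every value of $Y$, $\int\widehat u_j^2\,d\nu(j)\le1$, because $W$ is a contraction.

(c) For every $j$, $E\widehat u_j^2\le\Lambda$. This moment is a diagonal entry of $WGW$, and Lemma 3 gives $WGW\preceq\Lambda\widehat G$.

(d) For every $F\in L^2(P)$, $\int\{E(e_jF)\}^2d\nu(j)\le\Lambda\theta\,EF^2$. This holds because the second-moment kernel of $e$ is
$$(\mathrm{Id}-W)G(\mathrm{Id}-W)\preceq\Lambda\theta^2(\widehat G+\theta\,\mathrm{Id})^{-1}\preceq\Lambda\theta\,\mathrm{Id}.$$

*The first term of (9).* By (a) and $1/\theta\le N$, each row of the kernel of $\mathcal L$ has squared norm at most $CN\theta^{1-d}$. By (7), each entry of the first term has mean square at most $CN\theta^{1-d}/n=C\theta$.

*The second term of (9).* Applying $W$ at position $s$ of $M_d$ replaces $u_{j_s}$ by $\widehat u_{j_s}$. Telescoping gives
$$M_d-\mathcal LM_d=\sum_{s=2}^dE\Big[e_{j_s}\Big(\prod_{t<s}u_{j_t}\prod_{t>s}\widehat u_{j_t}-\prod_{t\ne s}\widehat u_{j_t}\Big)\Big].$$
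Every summand has its factor $e$ at a position that is integrated in (8). Consider each of the $2(d-1)$ products separately. Square its expectation and integrate over $j_s$ using (d). Then integrate over the remaining free indices using (b) and $u_j\le1$. What remains is $\Lambda\theta$ times $Eu_{j_1}^2$ or $E\widehat u_{j_1}^2$. By (c), the total contribution is at most $C\Lambda^2\theta$.

*The third term of (9).* Put $A=M_d-M_d^\circ$. This table takes values in $[0,1]$ and vanishes on proper tuples. Each tensor product in $\mathcal L$ is a contraction in positions $2,\dots,d$. So it suffices to bound the squared $L^2(\nu^{d-1})$ norms of
$$A(j_1,\cdot)\qquad\text{and}\qquad A'(\cdot)=\int W(j_1,j)A(j,\cdot)\,d\nu(j).$$
The first is at most $d^2/K$.

For the second, improper tuples $(j_2,\dots,j_d)$ have measure at most $d^2/K$. On them $A'=E(\widehat u_{j_1}u_{j_2}\cdots u_{j_d})$, whose square is at most $\Lambda$ by (c).

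For a proper tuple $(j_2,\dots,j_d)$, the integrand defining $A'$ vanishes unless $j$ belongs to one of its $d-1$ tests. Such $j$ form a set of measure at most $d/K$, so
$$(A')^2\le\frac dK\int W(j_1,j)^2\,1\{j\text{ belongs to one of those tests}\}\,d\nu(j).$$
Integrating over the tuple and using (a) gives at most $d^2/(K^2\theta)$. Since $1/K\le\theta$, the third term contributes at most $C\Lambda\theta$.

Averaging over the first half-fold proves (8).

It remains to pass from cell probabilities to densities. A product of $d$ cells has measure at least $q^{-d}$, and clipping cannot increase the distance to $\bar p_X$. Hence
$$\|\widehat Q_X-\bar p_X\|_\infty^2\le q^{2d}\sum(\widehat M-M_d)^2,$$
where the sum is over the cell labels of $X$. Given $a\in X$, the expectation of this sum is a sum of $q$ terms of the form (8), each multiplied by
$$\frac{N^{d-1}}{2^{d-1}(K-1)_{d-1}}\le e^dq^{d-1}.$$
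Thus $E[\|\widehat Q_X-\bar p_X\|_\infty^2\mid a\in X]\le Cq^{3d}\theta$. Since $\|\bar p_X-p_X\|_\infty\le\delta$, the lemma follows. ∎

### A.4 Proof of Theorem 1

**Part (i).** Unbiasedness follows from Proposition 1(i), applied to each fold conditionally on the other.

Step 2 is a semidefinite program of polynomial size, after dualizing the maximum that defines $\|\cdot\|_*$. Steps 3 and 4 operate on tables with $N^d$ entries.

To solve (2), consider for each arm the functions that are affine on each cell. They form a space of dimension at most $2q$. Let $\Pi$ be the tensor product of the orthogonal projections onto these spaces. It fixes $c$ and commutes with integrating out coordinates. It also commutes with multiplication by cellwise constant functions.

For cellwise constant $Q$, it follows that $\Pi\lambda^Q$ solves (2), so $\Pi\lambda^Q=\lambda^Q$. Thus (2) is a linear system in at most $(4qK+1)^d$ unknowns.

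**Part (ii).** Write
$$v^\top\widehat\beta=\frac1n\sum_i\phi^p(O_i)+R_1+R_2,$$
where $R_f$ is $n^{-1}$ times the sum of $\phi^{\widehat Q}(O_i)-\phi^p(O_i)$ over fold $f$. Condition on the other fold. By Lemma 2, $R_f$ has mean zero and is uncorrelated with every $\phi^p(O_i)$. By Lemmas 2 and 4, $ER_f^2\le C\varepsilon\,v^\top Vv/n$. Therefore
$$\mathrm{Var}(v^\top\widehat\beta)=\frac{v^\top Vv}n+E(R_1+R_2)^2\le(1+C\varepsilon)\frac{v^\top Vv}n.$$
The constant does not depend on $v$, which proves both matrix inequalities.

**Part (iii).** By (5), we may normalize $v^\top Vv=1$. Lemmas 2 and 4 give
$$E(\phi^{\bar p}-\phi^p)^2\le C\delta^2,\qquad E\{v^\top\widehat\Phi_i-\phi^{\bar p}(O_i)\}^2\le C\varepsilon.\tag{10}$$
So $\mathrm{Var}(\phi^{\bar p})\to1$. Together with the decomposition in part (ii), this yields
$$\sqrt n\,v^\top(\widehat\beta-\beta)=n^{-1/2}\sum_i\{\phi^{\bar p}(O_i)-v^\top\beta\}+o_p(1).$$

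A function of at most $d$ coordinates in the range of $\Pi$ satisfies $\|f\|_\infty\le(4q)^{d/2}\|f\|$, by expansion in the first two Legendre polynomials on each cell. Also $b_a\le\sigma/\sqrt\pi$. Lemma 1 and (5) then give
$$\|\phi^{\bar p}\|_\infty^2\le Cq^dK=o(n).$$
This verifies Lindeberg's condition. It also shows that the fourth central moment of $\phi^{\bar p}$ is $o(n)$. By Chebyshev's inequality, the sample variance of the $\phi^{\bar p}(O_i)$ tends to one in probability. The sample standard deviation is a seminorm, so (10) gives $v^\top\widehat Vv\xrightarrow{p}1$. ∎

### A.5 Proof of Theorem 2

All three parts use families $p^s$ indexed by signs $s\in\{-1,1\}^R$. For patterns that avoid test 1, the density does not depend on $s$. For $X=\{a\}\cup T$ with $a=(1,x)$,
$$p_X^s=p_T(y_T)\,(1+\rho\,s_g\,h\,y_a).\tag{11}$$
Here $0<\rho\le1/2$, and $p_T$ does not depend on $s$ or $x$. The quantities $g\in\{1,\dots,R\}$ and $h\in\{-1,0,1\}$ are known functions of $(T,y_T)$, and $h^2$ depends only on $T$. In every such family $\beta_1=0$.

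Let $n_j$ be the number of users in test 1 with $g=j$ and $h\ne0$, and let $\mu_j=En_j$.

**Lemma 5.** Suppose $m\ge1$, $\sum_j\mu_j\ge m/2$ and $\rho^2\max_j\mu_j\le1/8$. Let $\mathcal G$ contain all but a fraction at most $10^{-5}\rho^4$ of the sign vectors. Let $\widehat\tau$ be unbiased over all populations, or over all coherent families. Suppose that, for $s\in\mathcal G$, the family $p^s$ is positive and belongs to that class. Then some $s\in\mathcal G$ has
$$\mathrm{Var}_s(\widehat\tau)\ge(1+\rho^2/64)\,V_{11}/n.$$

*Proof.* We may assume that $\widehat\tau$ has finite variance for each $s\in\mathcal G$. Define
$$Z_s=\sum_{i\text{ in test }1}\frac{x_i(y_i-\rho s_{g_i}h_i)}{1-\rho^2h_i^2},$$
where $x_i$ and $y_i$ are the assignment and outcome in test 1. Under $p^s$, it is a sum of $n$ independent centered terms bounded by 2. Its variance is
$$\mathcal I=m\,E(1-\rho^2h^2)^{-1}\in[m,4m/3],$$
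and $E_sZ_s^4\le3\mathcal I^2+4\mathcal I\le11m^2$.

In any coherent family, the assignment $x$ is independent of $(T,Y_T)$, and the distribution of $Y_a$ does not depend on $T$. So $Z_s/\mathcal I$ is unbiased for $\beta_1$. Proposition 1 gives $V_{11}/n\le1/\mathcal I$ for $s\in\mathcal G$.

Next apply (4) with
$$\lambda=(y_{1,1}-y_{1,-1})\sum_U(p_U)^{[U]},$$
where the sum is over admissible $U$ that avoid test 1 and have $|U|\le d-1$. Then $\lambda_X=x\,y_a\,p_T$ for the patterns in (11), and $\lambda_X=0$ for all others. Hence $\sum_i\lambda_{X_i}/p^s_{X_i}=Z_s$, and
$$E_s(\widehat\tau Z_s)=1\qquad(s\in\mathcal G).\tag{12}$$

Give $s$ the uniform prior on $\{-1,1\}^R$. By (11), the posterior is a product measure and does not depend on the signs $x_i$. Given $n_j$, the mutual information between $s_j$ and the data is at most $n_j\rho^2$. Pinsker's inequality gives
$$E[\mathrm{Var}(s_j\mid\text{data})\mid n_j]\ge1-2n_j\rho^2.$$
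Average over the independent uniform signs $x_i$, and use $En_j^2\le\mu_j+\mu_j^2$. We obtain
$$D:=E\,\mathrm{Var}(Z_s\mid\text{data})\ge\rho^2\sum_jE[n_j(1-2n_j\rho^2)]\ge\frac{\rho^2}4\sum_j\mu_j\ge\frac{\rho^2m}8.$$

We now restrict the prior to $\mathcal G$. Let
$$\bar Z=E[Z_s\mid\text{data},\,s\in\mathcal G],\qquad D'=E[(Z_s-\bar Z)^2\mid s\in\mathcal G].$$
Let $s'$ be a second draw from the unrestricted posterior, conditionally independent of $s$. Then
$$4D'\ge E\big[1\{s,s'\in\mathcal G\}(Z_s-Z_{s'})^2\big]\ge2D-\{2\Pr(s\notin\mathcal G)\cdot16\cdot11m^2\}^{1/2}\ge\frac{\rho^2m}8.$$

By (12), $E[\widehat\tau\bar Z\mid s\in\mathcal G]=1$. Also $E[\bar Z^2\mid s\in\mathcal G]=\mathcal I-D'$. Therefore
$$E[\widehat\tau^2\mid s\in\mathcal G]\ge\frac1{\mathcal I-D'}\ge\frac{1+\rho^2/64}{\mathcal I}.$$
The left side is the average of $\mathrm{Var}_s(\widehat\tau)$ over $\mathcal G$. ∎

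**Part (i).** Let $r=\lceil2m^{1/d}\rceil$, which is at most $K-1$ for large $m_0$. Divide tests $2,\dots,K$ into $r$ groups, each of size at most $2(K-1)/r$.

We will construct random signs $\xi_0,\dots,\xi_r$. Set $Y_a=\xi_0\zeta_a$ for the arms of test 1, and $Y_a=\xi_l\zeta_a$ for the arms in group $l$. The $\zeta_a$ are independent signs with mean $2^{-1/2}$, independent of $\xi$. All pattern densities then lie between $(1-2^{-1/2})^3$ and $(1+2^{-1/2})^3$, so Assumption 2 holds with $\kappa=1/40$.

We use Sheppard's formula. If two standard normal variables are jointly normal with correlation $t$, the product of their signs has mean $\alpha(t)=\arcsin(t)/\arcsin(1)$. For $0\le t\le1$, we have $t/2\le\alpha(t)\le t$.

*The case $d=2$.* Let $\Gamma\sim\mathcal N(0,I_r)$, $\xi_l=\mathrm{sign}(\Gamma_l)$ and $\xi_0=\mathrm{sign}(s^\top\Gamma)$. Then (11) holds with $R=r$ and $\rho=\alpha(r^{-1/2})/2$. Here $g$ is the group of the user's other test and $h$ is its outcome. We have $\sum_j\mu_j=m$ and
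$$\rho^2\mu_j\le\frac1{4r}\cdot\frac{2m}r\le\frac18.$$
Apply Lemma 5 with $\mathcal G=\{-1,1\}^r$.

*The case $d=3$.* View $s$ as a symmetric $r\times r$ sign matrix with zero diagonal, so that $R=\binom r2$. Let $\mathcal G=\{s:\|s\|_{\rm op}\le8\sqrt r\}$. Hoeffding's inequality on a $1/4$-net of the unit sphere gives
$$\Pr(s\notin\mathcal G)\le2\cdot9^re^{-4r}\le2e^{-r}.$$
For $s\in\mathcal G$, draw $\xi_0$ uniformly. Then draw
$$\Gamma\sim\mathcal N\big(0,\ I_r+\xi_0s/(8\sqrt r)\big)$$
and set $\xi_l=\mathrm{sign}(\Gamma_l)$.

Given $\xi_0$, the odd moments of $(\xi_1,\dots,\xi_r)$ vanish. For $l\ne l'$,
$$E(\xi_l\xi_{l'}\mid\xi_0)=\xi_0\,s_{ll'}\,\alpha\{1/(8\sqrt r)\}.$$
So any three of $\xi_1,\dots,\xi_r$ are independent and uniform, and patterns avoiding test 1 do not depend on $s$.

Equation (11) holds with $\rho=2^{-3/2}\alpha\{1/(8\sqrt r)\}$. If the user's other two tests lie in different groups, then $g$ is that pair of groups and $h$ is the product of their outcomes. Otherwise $h=0$. For $s\notin\mathcal G$, define $p^s$ by the same formulas.

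We have $\sum_j\mu_j\ge m(1-2/r)$, $\mu_j\le16m/r^2$ and $\rho^2\le1/(512r)$. The hypotheses of Lemma 5 therefore hold for large $m_0$.

In both cases $\rho^2$ is at least an absolute constant times $1/r$, which is of order $m^{-1/d}$. This proves (i).

**Part (ii).** Let $\xi=(\xi_2,\dots,\xi_d)$ be independent uniform signs, and set $Y_{k,\pm1}=\xi_k$ for $k\ge2$. Index $s$ by the $R=2^{d-1}$ values of $\xi$. Set $Y_{1,\pm1}=s_\xi\zeta$, where $\zeta$ is an independent sign with mean $1/2$. Then (11) holds with $g=\xi$, $h=1$ and $\rho=1/2$. Since $\mu_j=n/R\le1/2$, Lemma 5 applies with $\mathcal G=\{-1,1\}^R$.

**Part (iii).** Let $p_X=1$ for patterns avoiding test 1. For $X=\{a\}\cup T$ with $a$ in test 1, let
$$p^s_X=1+\tfrac12\,s_T\,y_a\prod_{b\in T}y_b.$$
All marginals on fewer than $d$ arms are uniform, so the family is coherent. Equation (11) holds with $g=T$, $h=\prod_{b\in T}y_b$, $\rho=1/2$ and $R=2^{d-1}\binom{K-1}{d-1}$. The condition on $n$ is equivalent to $\mu_j=m/R\le1/2$, so Lemma 5 applies with $\mathcal G=\{-1,1\}^R$. ∎
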